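# STORAGE-RESTRICTED CONVEX MINIMIZATION WITH AN INEXACT ORACLE: A SUPERPOLYNOMIAL LOWER BOUND AND THE VALUE OF EXTRA ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient and cutting plane methods reach accuracy $\varepsilon$ with an oracle whose error $\sigma$ is a fixed fraction of $\varepsilon$, and their worst-case complexity does not suffer. This suggests that a more accurate oracle is useless. We show that, when storage is limited, extra accuracy can decide whether polynomially many oracle calls suffice. Consider minimizing a 1-Lipschitz convex function on the unit ball of $\mathbb R^n$ when both values and subgradients are inexact, with $e^{-n}\le\varepsilon\le1/2$ and $\sigma\le\varepsilon/2$, and let $h=\log_2(2+\log(1/\varepsilon)/\log(n\varepsilon/\sigma))$. For fixed $\delta\in(0,1)$ and large $n$, every randomized algorithm storing $n^{2-\delta}$ bits needs at least $n^{\delta(h-27)/42}-1$ calls. This holds even if the oracle is a fixed function of the query point and the objective is the residual norm of a consistent linear system. For those objectives the order of the exponent is right: $n^{O(h)}$ calls and $O(nh^2\log(n/\varepsilon))$ bits suffice against any oracle. To our knowledge, this is the first superpolynomial lower bound caused by limited storage for convex minimization, as opposed to feasibility. It does not apply to exact oracles.

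**Key words.** convex programming, nondifferentiable optimization, inexact oracles, oracle complexity, memory lower bounds, Lagrangian relaxation

**AMS subject classifications.** 90C25, 90C60, 68Q17

## 1. Introduction.

This paper studies the number of oracle calls needed to solve

$$f^*=\min\{\,f(x):x\in X\,\}\tag{1.1}$$

to within $\varepsilon$, where $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz and $X$ is the Euclidean unit ball. The only access to $f$ is a *$\sigma$-oracle*. Given $x\in X$, it returns a number $v$ and a vector $g$ such that

$$v\ge f(x)-\sigma,\qquad f(y)\ge v+\langle g,y-x\rangle\quad\text{for all }y\in X.\tag{1.2}$$

Thus $f(x)\in[v,v+\sigma]$, and $g$ is a conditional $\sigma$-subgradient. Lagrangian relaxation provides such an oracle when its subproblem is solved with absolute gap $\sigma$. A small gap can be expensive, so it matters how small $\sigma$ must be.

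D'Antonio and Frangioni [6], extending work of Kiwiel [10], prove that a broad family of deflected subgradient methods attains $f^*+\sigma$ in the limit. They conclude that an oracle more accurate than the final target is in principle unnecessary [6, section 5.1], and they list complexity estimates among the open issues. For the two classical methods their conclusion extends to complexity. With $\sigma=\varepsilon/2$, the subgradient method still needs $O(\varepsilon^{-2})$ calls, and the center of gravity method still needs $O(n\log(1/\varepsilon))$.

The second method, however, stores at least of the order of $n^2$ numbers, whereas subgradient methods store a few vectors. Woodworth and Srebro [18, Question 2] asked whether nearly linear storage is compatible with $n^{O(1)}$ calls to an exact oracle when $1/\varepsilon$ is superpolynomial in $n$. Marsden et al. [11] proved that limited storage does cost additional calls, and their result was strengthened in [2, 4, 12]. To our knowledge, all such bounds for minimization are polynomial in $n$ and $\log(1/\varepsilon)$. Much larger bounds are known for the *feasibility* problem, due to Blanchard [1] and to Yu and Blanchard [19]. A separating hyperplane need not come from an approximate subgradient of any fixed function, so feasibility bounds do not imply bounds for (1.1).

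We show that an oracle error close to the target accuracy makes the cost of limited storage superpolynomial. This already happens in the class

$$\mathcal L_n=\{\,f(x)=\|A(x-x^*)\|\ :\ \|A\|\le1,\ \|x^*\|\le1/4\,\}\tag{1.3}$$

of residual norms of consistent linear systems, for which $f^*=0$ is known. The cost is governed by

$$h=\log_2\left(2+\frac{\log(1/\varepsilon)}{\log(n\varepsilon/\sigma)}\right).\tag{1.4}$$

For $e^{-n}\le\varepsilon\le1/2$ and $\sigma\le\varepsilon/2$ we obtain the following.

- For fixed $\delta\in(0,1)$ and large $n$, every randomized algorithm for $\mathcal L_n$ that stores $n^{2-\delta}$ bits needs at least $n^{\delta(h-27)/42}-1$ calls (Theorem 3.4). The same is then true for (1.1) in general.
- The class $\mathcal L_n$ can be solved with $n^{O(h)}$ calls and $O(nh^2\log(n/\varepsilon))$ bits (Theorem 4.2).

For example, take $\varepsilon=\exp(-n^{1/10})$. With $\sigma=\varepsilon^{1.01}$, the class $\mathcal L_n$ can be solved with polynomially many calls and $O(n^{1.1})$ bits. With $\sigma=\varepsilon/n^{100}$, it requires $n^{\Omega(\log n)}$ calls even with $n^{1.99}$ bits.

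The lower bound rests on two ideas. The first is that an absolute error hides the small terms of a Euclidean norm. A term of size $\lambda$ changes a norm of size $\lambda'\gg\lambda$ by about $\lambda^2/\lambda'$, so the oracle can conceal it unless $\lambda'\lesssim\lambda^2/\sigma$. We stack $\Theta(h)$ random matrices whose weights, measured in units of the oracle error, grow doubly exponentially. A query then reveals something about one matrix only if it is almost in the kernel of all the heavier ones.

The second idea is that such queries are expensive even on average. For the matrices we use, every new direction near the kernel costs $n^{\Omega(\delta)}$ independent matrix-vector products, whatever the algorithm remembers from its past. These costs multiply from one matrix to the next.

Counting robustly independent queries near a kernel is an idea of [11], and multiplying costs through nested periods of time is an idea of [1]. In [1] the recursion is enforced by an oracle that periodically draws new hyperplanes. Here it is enforced by a fixed convex function and rounding errors alone. Products of costs over separated scales also occur, in a dimension-free setting, in [9]. Lower bounds for matrix-vector products without storage restrictions are proved in [3, 5, 15]. For regression from random equations, subquadratic storage is shown in [14] to cost at least a factor of order $\log\log(1/\varepsilon)$; here the double logarithm is in the exponent. Finally, accelerated methods for smooth problems need extra accuracy because their errors accumulate [8], a phenomenon unrelated to storage.

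## 2. Preliminary results.

Throughout, we assume

$$n\ge3,\qquad e^{-n}\le\varepsilon\le1/2,\qquad 0<\sigma\le\varepsilon,\tag{2.1}$$

so that $1\le h\le\log_2(n+2)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto $V$.

An *$(M,T)$-algorithm* makes $T$ oracle calls and keeps a state in $\{0,1\}^M$ between them, as in [11, 18]. Each query, and the final output, is a point of $X$ determined by the state, the iteration number, and a random string. The next state may also depend on the answer received. These maps are arbitrary measurable functions, and the random string can be reread at no charge.

The algorithm *solves* $\mathcal L_n$ if, for every $f\in\mathcal L_n$ and every $\sigma$-oracle for $f$, its output $x$ satisfies $f(x)\le\varepsilon$ with probability at least $2/3$. An oracle may in general adapt its answers to the history. We call it *stationary* if its answer is a fixed function of the query. The lower bound uses only stationary oracles, and the upper bound allows all oracles.

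For comparison, we record the standard fact that extra accuracy is not needed when storage is plentiful (cf. [18, Appendix B]).

*Observation* 2.1. If $\sigma\le\varepsilon/2$, then (1.1) can be solved to within $\varepsilon$ with $O(n\log(1/\varepsilon))$ calls and $O(n^2\log^2(n/\varepsilon))$ bits.

*Proof.* Run the center of gravity method, storing each normal $g/\|g\|$ to within $\varepsilon/32$. The set $X$ contains a ball of radius $\varepsilon/8$ on which $f\le f^*+\varepsilon/4$. As long as $v>f^*+\varepsilon/4$, (1.2) shows that $g\neq0$ and that the concentric ball of half that radius survives the rounded cut. Each cut removes a constant fraction of the volume, so some $v\le f^*+\varepsilon/4$ is seen within $O(n\log(1/\varepsilon))$ calls. Return the query with the smallest $v$, recorded to within $\varepsilon/8$. ∎

### 2.1. Technical lemmas.

For $\tau\in(0,1]$, the *$\tau$-rank* of a finite sequence in $X$ is the largest length of a subsequence in which every point has distance greater than $\tau$ from the span of its predecessors in that subsequence. Two properties are immediate. The $\tau$-rank is subadditive under concatenation. Also, if one scans the sequence and retains each point at distance greater than $\tau$ from the span of those already retained, then the number retained is at most the $\tau$-rank.

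A subspace is *almost null* for an $n\times n$ matrix $G$ if $\|Gu\|\le\|u\|/n^2$ for all its elements $u$.

LEMMA 2.2. *Let $\|G\|\le3$, let $U$ be a subspace, and let $\theta\le\tau^2/(8n^3)$. Suppose that a sequence in $X$ has $\tau$-rank $k$, and that all its points $y$ satisfy $\|Gy\|\le\theta$ and $\operatorname{dist}(y,U)\le\theta$. Then $U$ contains an almost null subspace of dimension at least $k/2$.*

*Proof.* Assume $k\ge1$, and let the columns of $Y$ be a subsequence realizing the rank. Since $k\le n$, the singular values $s_1\ge\dots\ge s_k$ of $Y$ are at most $\sqrt n$. Their product exceeds $\tau^k$. Hence $s_j\ge\tau^2/\sqrt n$ for $j=\lceil k/2\rceil$. For a unit vector $c$ in the span of the first $j$ right singular vectors,

$$\|P_UYc\|\ge\frac{\tau^2}{\sqrt n}-\theta\sqrt n\ge\frac{\tau^2}{2\sqrt n},\qquad\|GP_UYc\|\le4\theta\sqrt n\le\frac1{n^2}\cdot\frac{\tau^2}{2\sqrt n}.$$

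The image of that span under $P_UY$ is the required subspace. ∎

LEMMA 2.3. *Let $K$ and $N$ be real $t\times t$ matrices such that $\|K\|\le1$, $N$ is nilpotent, and $\|K-N\|_F\le\beta\sqrt t$. For every integer $\ell\ge2$, the matrix $I+K^2$ has at most $2t(1+22\ell^3\beta)/\ell$ singular values not exceeding $1/(2\ell)$.*

*Proof.* We first bound the traces of the powers of $K$. The nuclear norm satisfies $\|K-N\|_*\le\beta t$, and $|\det(I+Y)|\le\exp\|Y\|_*$ for every $Y$. For $z=\rho e^{i\vartheta}$ with $0<\rho<1$, we therefore have

$$1=|\det(I-zN)|\le|\det(I-zK)|\exp\left(\frac{\beta t}{1-\rho}\right).$$

Taking logarithms shows that

$$\frac{\beta t}{1-\rho}-\sum_{j\ge1}\frac{\rho^j\operatorname{tr}K^j}{j}\cos j\vartheta\ \ge\ 0\qquad\text{for all }\vartheta.$$

The cosine coefficients of a nonnegative function are at most twice its mean in absolute value. Choosing $\rho=1-1/(2j)$, so that $\rho^j\ge1/2$, we obtain

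$$|\operatorname{tr}K^j|\le8j^2\beta t.\tag{2.2}$$

Now let $S=-K^2$ and

$$F=I+\sum_{j=1}^{\ell-1}\left(1-\frac j\ell\right)\left(S^j+(S^j)^{\top}\right).$$

By the Sz.-Nagy dilation theorem [16], the powers of the contraction $S$ are compressions of the powers of one unitary operator. The Fejér kernel is nonnegative, so $F\succeq0$. By (2.2), $\operatorname{tr}F\le t(1+22\ell^3\beta)$.

If $\|a\|=1$ and $\|a-Sa\|\le1/(2\ell)$, then $\langle a,S^ja\rangle\ge1/2$ for $j<\ell$, and hence $\langle a,Fa\rangle\ge\ell/2$. A subspace all of whose unit vectors have this property has dimension at most $2\operatorname{tr}F/\ell$. ∎

We now introduce the random matrices. For $m\le n$, let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/m$ on the diagonal and $1/m$ off it. Let $O$ be an independent, uniformly distributed orthogonal $n\times n$ matrix, and set

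$$G=O\bar WO^{\top},\qquad\bar W=\begin{pmatrix}W&0\\0&0\end{pmatrix}.\tag{2.3}$$

We use two standard facts [7]. First, $\Pr(\|W\|>3)\le2e^{-m/4}$. Second, a 1-Lipschitz function of independent $N(0,1/m)$ variables exceeds its mean by $s$ with probability at most $e^{-ms^2/2}$.

The kernel of $G$ may fill most of the space. The next lemma says that directions near it are nevertheless expensive to find. Its failure probability is small enough for a union bound over all states of an algorithm.

LEMMA 2.4. *There is an absolute constant $C_0$ with the following property. Let $\ell\ge2$ and $t\ge1$ be integers with $\ell^6t\le m\le n$, and let $n\ge600$. Suppose that a deterministic procedure chooses $u_1,\dots,u_t\in\mathbb R^n$, each $u_j$ after seeing $Gu_1,\dots,Gu_{j-1}$, and let $U$ be their span. With probability at least $1-3e^{-2t^2}$, either $\|G\|>3$ or every almost null subspace of $U$ has dimension at most $C_0t/\ell$.*

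*Proof.* We reveal $O$ and $W$ gradually, a device also used in [3, 5, 15].

*Step 1: revealing $O$.* Given its restriction to a subspace, $O^\top$ is uniformly distributed among the isometries between the corresponding orthogonal complements. We may therefore generate it while the procedure runs.

Let $\Psi=[\psi_1,\dots,\psi_t]$ be an $n\times t$ matrix of independent $N(0,1/m)$ entries, independent of $W$. Keep a subspace $\mathcal K$ on which $O^\top$ is already defined, initially $\{0\}$. If $u_j\notin\mathcal K$, map the unit vector along $P_{\mathcal K^\perp}u_j$ to the unit vector along $P_{(O^\top\mathcal K)^\perp}\psi_j$, and enlarge $\mathcal K$. If then $\bar WO^\top u_j\notin O^\top\mathcal K$, give its orthogonal component a preimage in $\mathcal K^\perp$ in the same way, using a further independent Gaussian vector. This determines $Gu_j$. At the end, complete $O$ uniformly.

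Let $\pi$ denote restriction to the first $m$ coordinates. Choose orthonormal $r_1,\dots,r_t\in\mathbb R^m$ with $\pi O^\top u_j\in\operatorname{span}(r_1,\dots,r_j)$, by Gram–Schmidt with a fixed rule in case of linear dependence. Given the auxiliary Gaussian vectors, $r_j$ depends only on $Wr_1,\dots,Wr_{j-1}$. Put $R=[r_1,\dots,r_t]$, $Z=\pi\Psi$, and $\Xi=[Z,WR]$. By construction, there is a linear map $u\mapsto(c,a)$ from $U$ to $\mathbb R^{2t}$ such that

$$O^\top u=\Psi c+(WRa,0),\qquad y:=\pi O^\top u=\Xi(c,a)\in\operatorname{range}R.\tag{2.4}$$

*Step 2: revealing $W$.* Let $\Pi_j$ project onto $\{r_1,\dots,r_j\}^\perp$. Condition on the auxiliary vectors and on $Wr_1,\dots,Wr_{j-1}$. By orthogonal invariance and induction, the compression of $W$ to the range of $\Pi_{j-1}$ is then a Gaussian symmetric matrix with the original variances. Therefore, with new independent $N(0,1/m)$ variables $\chi_{ij}$, the vector

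$$\varphi_j=\Pi_jWr_j+2^{-1/2}\langle r_j,Wr_j\rangle r_j+\sum_{i<j}\chi_{ij}r_i$$

is $N(0,I/m)$ conditionally on the past. With $\Phi=[\varphi_1,\dots,\varphi_t]$, it follows that the entries of $[Z,\Phi]$ are independent $N(0,1/m)$ variables. The same holds for the family $\langle\varphi_j,r_i\rangle$, $i\le j$.

Let $N$ be the strictly upper triangular part of $\Phi^\top R$. For $i<j$, symmetry gives $\langle Wr_j,r_i\rangle=\langle\varphi_i,r_j\rangle=N_{ij}$. Hence

$$Wr_j=\varphi_j+\sum_{i<j}\big(N_{ij}-\langle\varphi_j,r_i\rangle\big)r_i+(\sqrt2-1)\langle\varphi_j,r_j\rangle r_j,$$

and so

$$\|WR-\Phi-RN\|_F\le\|\Phi^\top R-N\|_F.\tag{2.5}$$

Put $\eta=t/\sqrt m\le\sqrt t\,\ell^{-3}$. We claim that, with probability at least $1-3e^{-2t^2}$, there is a matrix $[V_1,V_2]$ with orthonormal columns such that

$$\|\Psi\|_F\le3\sqrt n,\qquad\|\Phi^\top R-N\|_F\le3\eta,\qquad\|[Z,\Phi]-[V_1,V_2]\|_F\le5\eta.\tag{2.6}$$

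The first two quantities have means at most $\sqrt n$ and $\eta$. The distance from $Y=[Z,\Phi]$ to the matrices with orthonormal columns is at most $\|Y^\top Y-I\|_F$, whose mean square is $2t(2t+1)/m\le9\eta^2$. Three applications of Gaussian concentration with $s=2\eta$ prove the claim. From now on assume (2.6) and $\|W\|\le3$.

*Step 3: singular values of $\Xi$.* The matrix $K=V_2^\top R$ is a contraction, and $\|K-N\|_F\le8\eta$. By (2.5) and (2.6),

$$\|\Xi-\Xi_0\|_F\le21\eta,\qquad\text{where }\ \Xi_0=[V_1,\ V_2+RK].$$

For $w=\Xi_0(c,a)$ we have

$$V_2^\top w=(I+K^2)a,\qquad V_1^\top w=c+V_1^\top RKa.$$

Apply Lemma 2.3 with $\beta=8\ell^{-3}$. For $a$ in a subspace of codimension $O(t/\ell)$ it gives $\|a\|\le2\ell\|w\|$, and therefore $\|(c,a)\|\le5\ell\|w\|$. Moreover, $\Xi-\Xi_0$ has at most $(210\eta\ell)^2=O(t/\ell)$ singular values above $1/(10\ell)$. Thus there is a subspace $\mathcal S\subseteq\mathbb R^{2t}$ of codimension $O(t/\ell)$ such that

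$$\|\Xi s\|\ge\|s\|/(10\ell)\qquad\text{for all }s\in\mathcal S.$$

In the notation of (2.4), the conditions $(c,a)\in\mathcal S$ and $(0,R^\top y)\in\mathcal S$ define a subspace of $U$ of codimension $O(t/\ell)$. Each nonzero $u$ in it satisfies

$$\|Gu\|=\|\Xi(0,R^\top y)\|\ge\frac{\|y\|}{10\ell}\ge\frac{\|(c,a)\|}{100\ell^2}\ge\frac{\|u\|}{600\ell^2\sqrt n}>\frac{\|u\|}{n^2}.$$

An almost null subspace of $U$ meets this subspace only at the origin, which bounds its dimension. ∎

The last lemma is needed for the upper bound. It is a standard use of modular matrix-vector products, in the spirit of [17].

LEMMA 2.5. *Consider an integer matrix of order at most $n$ whose entries are bounded by $2^\beta$ in absolute value, where $2^\beta\ge n$. Its determinant can be computed with $O(n\beta)$ bits of storage and $O(n^5)$ readings of single entries.*

*Proof.* Call the matrix $Y$. Since $|\det Y|\le2^{2n\beta}$, the determinant is determined by its residues modulo the first $2n+1$ primes above $2^\beta$, each of which has $O(\beta)$ bits. Work modulo one such prime. The traces of $Y,\dots,Y^n$ can be accumulated by multiplying each coordinate vector $n$ times by $Y$. This takes $O(n^4)$ readings and stores $O(n)$ residues. The prime exceeds $n$, so Newton's identities give the determinant from the traces. ∎

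## 3. Storage-restricted approaches.

We now prove the lower bound. Fix $\delta\in(0,1)$ and assume $h>27$, since otherwise there will be nothing to prove. In this section, $n$ is larger than a threshold depending only on $\delta$, and all $o(1)$ terms are uniform in $\varepsilon$ and $\sigma$.

### 3.1. The functions and their oracle.

Set

$$P=\lfloor h/3\rfloor-1,\qquad m=\left\lfloor\frac n{8P}\right\rfloor,\qquad\omega=\frac{\sigma}{16n},\qquad\gamma=\frac{\omega}{n^{P+3}}.$$

Define weights by

$$a_{P+1}=16\varepsilon/\gamma,\qquad a_p=a_{p+1}^7\quad(1\le p\le P),\qquad\lambda_p=\gamma a_p\quad(1\le p\le P+1).\tag{3.1}$$

Let $G_1,\dots,G_P$ be independent copies of (2.3). For $i=1,\dots,n$, consider

$$f_i(x)=\left(\sum_{p=1}^P\lambda_p^2\|G_px\|^2+\lambda_{P+1}^2\left(\langle e_i,x\rangle-\tfrac18\right)^2\right)^{1/2}.\tag{3.2}$$

Each $f_i$ has the form $\|Ax-b\|$.

LEMMA 3.1. *If $\|G_p\|\le3$ for all $p$, then $f_i\in\mathcal L_n$ for at least $5n/6$ indices $i$.*

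*Proof.* We have $a_{P+1}=256n^{P+4}\varepsilon/\sigma\le(n\varepsilon/\sigma)^{P+5}$ and

$$(P+5)7^P\le6\cdot8^P\le2^h-2.$$

By (1.4), $a_1\le1/\varepsilon$. Hence $\lambda_1=16\varepsilon a_1/a_{P+1}\le1/6$, and $\|A\|^2\le9\sum_p\lambda_p^2\le1$.

The common kernel $\mathcal N$ of the $G_p$ has codimension at most $n/8$, so $\sum_i(1-\|P_{\mathcal N}e_i\|^2)\le n/8$. Thus $\|P_{\mathcal N}e_i\|\ge1/2$ for at least $5n/6$ indices. For each of them, $x^*=P_{\mathcal N}e_i/(8\|P_{\mathcal N}e_i\|^2)$ is a zero of $f_i$ of norm at most $1/4$. ∎

The oracle does nothing but round. Fix a finite $\omega$-net in $X$, and attach *offsets* $\xi_0,\dots,\xi_n\in[0,\omega)$ to each of its points. Write $\lfloor s\rfloor_\xi$ for the largest element of the grid $\xi+\omega\mathbb Z$ not exceeding $s$. For $f(x)=\|Ax-b\|$, the oracle replaces the query $x$ by a nearest net point $z$, with a fixed rule for ties. Using the offsets of $z$, it computes

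$$r=\lfloor f(z)\rfloor_{\xi_0}+2\omega,\qquad g_j=\left\lfloor\frac{(A^\top(Az-b))_j}{r}\right\rfloor_{\xi_j},\qquad v=r-\frac\sigma2.\tag{3.3}$$

LEMMA 3.2. *If $\|A\|\le1$, then* (3.3) *is a stationary $\sigma$-oracle for every choice of the offsets.*

*Proof.* Since $f(z)+\omega<r\le f(z)+2\omega$, we have $v\ge f(x)-\sigma/2$. The vector $u=(Az-b)/r$ has norm at most one. Hence, for $y\in X$,

$$f(y)\ge\langle u,Ay-b\rangle=\frac{f(z)^2}{r}+\langle A^\top u,y-z\rangle\ge(r-4\omega)+\langle g,y-x\rangle-\omega-2\omega\sqrt n.$$

Here we used $f(z)^2/r\ge2f(z)-r$, $\|x-z\|\le\omega$, and $\|g-A^\top u\|\le\omega\sqrt n$. Finally, $5\omega+2\omega\sqrt n\le\sigma/2$. ∎

A call is *safe* if each of the $n+1$ numbers rounded in (3.3) is at distance greater than $\gamma$ from its grid. Define

$$\tau_p=\frac1{9a_p^2}\quad(1\le p\le P+1),\qquad\theta_p=\frac{9a_{p+1}^2}{a_p}\quad(1\le p\le P).$$

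A point $z\in X$ is *$p$-deep* if $\|G_qz\|\le\theta_q$ for all $q<p$. In particular, every point is 1-deep, and being $p$-deep does not depend on $G_p$.

The matrix $G_p$ enters (3.3) only through the vector $w=\lambda_p^2G_p^2z$. It contributes $\langle z,w\rangle$ to $f_i(z)^2$ and $w$ to $A^\top(Az-b)$. We may therefore evaluate (3.3) with another vector $w'$ in place of $w$, taking the positive part before the square root.

LEMMA 3.3. *Let $\|G_p\|\le3$, and consider a safe call for $f_i$ at the net point $z$. The answer is unchanged when $w$ is replaced by*

(i) *$w'=0$, if $z$ is not $p$-deep;*

(ii) *$w'=\lambda_p^2G_p^2z'$, for any $z'$ with $\|z-z'\|\le\tau_p$.*

*Proof.* Let $\Delta=\|w-w'\|$. In case (i), some $q<p$ satisfies

$$f_i(z)>\lambda_q\theta_q=9\gamma a_{q+1}^2\ge9\gamma a_p^2,$$

so $\Delta\le9\gamma^2a_p^2\le\gamma f_i(z)$. In case (ii), $\Delta\le9\gamma^2a_p^2\tau_p=\gamma^2$. In both cases, $\Delta\le\gamma\max\{f_i(z),\gamma\}$.

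The square of the function value changes by at most $\Delta$. The value itself therefore changes by at most $\min\{\sqrt\Delta,\Delta/f_i(z)\}\le\gamma$, and by safety $r$ is unchanged. The other $n$ numbers change by at most $\Delta/r\le\gamma$, so $g$ is unchanged as well. ∎

### 3.2. The lower bound.

We now combine Lemmas 2.4 and 3.3, one matrix at a time.

THEOREM 3.4. *For every $\delta\in(0,1)$ there is an $n_0$ with the following property. Let $n\ge n_0$, let* (2.1) *hold, and let $M\le n^{2-\delta}$. Every $(M,T)$-algorithm that solves $\mathcal L_n$, even if only for stationary $\sigma$-oracles, satisfies*

$$T+1\ \ge\ n^{\delta(h-27)/42}.\tag{3.4}$$

*Proof.* Assume by contradiction that (3.4) fails, so that $h>27$. Put

$$k=\lceil n^{1-\delta/2}\rceil,\qquad\ell=\lfloor n^{\delta/13}\rfloor,\qquad\kappa=\left\lfloor\frac{\ell}{4C_0}\right\rfloor.$$

Since $P=O(\log n)$, for large $n$ we have $2k\ell^6\le m$ and $\kappa\ge n^{\delta/14}$.

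Draw the matrices $G_p$. Run the algorithm on $f_1,\dots,f_n$ in turn, resetting its state between runs and using the oracle (3.3). Draw the offsets uniformly and independently for each run, net point, and coordinate. List in order of time the net points at which calls are answered and the $n$ outputs. Because $P>h/3-2$, the length of this list satisfies

$$\bar T=n(T+1)\le n^{1-\delta/2+\delta P/14}\le\min\{k\kappa^P,\ n^{P+1}\}.\tag{3.5}$$

Call run $i$ *successful* if its output $x$ has $f_i(x)\le\varepsilon$. By Lemmas 3.1 and 3.2, the expected number of successful runs is at least $(5/9-o(1))n$. We will show that, with probability $1-o(1)$, there are at most $1024k=o(n)$ of them.

*The simulations.* For $1\le p\le P$, a position $s$ in the list, and a state $\mu\in\{0,1\}^M$, define the following procedure. It knows the random string, the offsets, and all $G_q$ with $q\ne p$. It accesses $G_p$ only through products with vectors.

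The procedure continues the runs from position $s$ and state $\mu$. It keeps a subspace $V$, initially $\{0\}$, and treats each point $z$ that arises as follows.

- If $z$ is not $p$-deep, it sets $w'=0$.
- If $z$ is $p$-deep and $\operatorname{dist}(z,V)>\tau_p$, it stops if $\dim V=k$. Otherwise it adds $z$ to $V$ and requests the products $G_pz$ and $G_p(G_pz)$.
- If $z$ is $p$-deep and the procedure has not stopped, it sets $w'=\lambda_p^2G_p^2P_Vz$, which it knows by linearity.

If $z$ comes from a query, the procedure answers by (3.3) with $w'$ in place of $w$. It requests at most $2k$ products, and we pad these with zero vectors to exactly $2k$. Let $U(p,s,\mu)\supseteq V$ be the span of the vectors it multiplies by $G_p$.

*A likely event.* With probability $1-o(1)$, the following three statements hold.

(a) $\|G_p\|\le3$ for all $p$.

(b) All calls in the true runs are safe.

(c) For all $(p,s,\mu)$, every subspace of $U(p,s,\mu)$ that is almost null for $G_p$ has dimension at most $2C_0k/\ell$.

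Indeed, (a) fails with probability at most $2Pe^{-m/4}$.

For (b), consider the first visit of a run to a net point. The offsets of that point are independent of the matrices and of the past. Revealing first $\xi_0$ and then the other offsets shows that the call is unsafe with probability at most $2(n+1)\gamma/\omega$. Later visits repeat the same computation. By (3.5), (b) fails with probability $O(1/n)$.

For (c), fix $(p,s,\mu)$ and condition on everything the procedure knows at the start. All of it is independent of $G_p$, so Lemma 2.4 applies with $t=2k$. The probability that (a) holds and (c) fails is thus at most $3P\bar T2^Me^{-8k^2}$. This is $o(1)$, because $M\le k^2$ and $\log\bar T=O(\log^2n)$.

Assume (a)–(c) from now on. Statement (c) covers every state, including the states of the true runs, however these depend on the matrices.

*The recursion.* A *window* is a set of consecutive positions in the true list. Its *$p$-rank* is the $\tau_p$-rank of the sequence of its $p$-deep points. We claim that, for $1\le p\le P$,

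$$\text{a window of $p$-rank at most }k\text{ has $(p+1)$-rank at most }k/\kappa.\tag{3.6}$$

Let the window start at position $s$ with true state $\mu$, and consider the procedure $(p,s,\mu)$. By induction along the window, it generates the true points and answers. Indeed, Lemma 3.3 and (b) show that each answer is correct, and stopping inside the window would exhibit $p$-rank at least $k+1$.

Consequently, every $p$-deep point of the window lies within $\tau_p\le\theta_p$ of $U(p,s,\mu)$. The $(p+1)$-deep points are among these, and they also satisfy $\|G_pz\|\le\theta_p$. Since $a_{p+1}\ge n^4$, for large $n$ we have

$$\theta_p=\frac9{a_{p+1}^5}\le\frac{\tau_{p+1}^2}{8n^3}.$$

Lemma 2.2 and (c) now bound the $(p+1)$-rank by $4C_0k/\ell\le k/\kappa$. This proves (3.6).

Every window of length at most $k$ has 1-rank at most $k$. Suppose that every window of length at most $k\kappa^{p-1}$ has $p$-rank at most $k$. A window of length at most $k\kappa^p$ splits into at most $\kappa$ such windows. By (3.6) and subadditivity, its $(p+1)$-rank is at most $k$. By induction and (3.5), the whole list has $(P+1)$-rank at most $k$.

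*The contradiction.* It follows that some subspace $V$ of dimension at most $k$ lies within $\tau_{P+1}\le1/32$ of every $(P+1)$-deep point in the list. Let $x$ be the output of a successful run $i$. For every $q\le P$,

$$\lambda_q\|G_qx\|\le\varepsilon\le\gamma a_{P+1}\le\lambda_q\theta_q,$$

so $x$ is $(P+1)$-deep. Also $\langle e_i,x\rangle\ge1/16$, because $\lambda_{P+1}=16\varepsilon$. Therefore $\|P_Ve_i\|\ge\langle e_i,P_Vx\rangle\ge1/32$. Since $\sum_i\|P_Ve_i\|^2\le k$, at most $1024k$ runs are successful. This contradicts the bound on their expected number. ∎

The theorem makes no assumption on how iterates are formed. It covers every deflection and stepsize rule, as well as bundle and quasi-Newton methods, provided that the state fits in $n^{2-\delta}$ bits. For the regime of [18, Question 2], it gives a negative answer whenever the oracle error is at least $\varepsilon^{1+o(1)}$.

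## 4. Recomputation approaches.

We next show that, on $\mathcal L_n$, the exponent in (3.4) has the right order in $h$. We first describe an abstract scheme that improves a change of variables $\lceil h\rceil$ times. We then implement it by recomputing its matrices from the oracle instead of storing them.

### 4.1. Abstract scheme.

Let $f(x)=\|A(x-x^*)\|$ belong to $\mathcal L_n$. Set

$$J=\lceil h\rceil,\qquad\zeta=\frac1{100J},\qquad D=9Jn^2,\qquad\Lambda=172800\,nJD,$$

$$L_0=1,\qquad\rho_j=\frac{\Lambda\sigma L_j}4,\qquad L_{j+1}=2\sqrt{\rho_j}.$$

Then $\Lambda=n^{O(1)}$ and $L_j=(\Lambda\sigma)^{1-2^{-j}}\ge\sigma$. By (1.4), $\log(1/\sigma)\le2^J\log(n\varepsilon/\sigma)$, and therefore

$$L_J\le\Lambda n\varepsilon.\tag{4.1}$$

Starting from $x_0=0$ and $B_0=I$, we construct points $x_j$ and invertible matrices $B_j$ such that, with $y_j^*=B_j^{-1}(x^*-x_j)$,

$$\|B_j\|\le(1+2\zeta)^j,\qquad\|y_j^*\|\le\tfrac14+4j\zeta,\qquad\|AB_j\|\le L_j.\tag{4.2}$$

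For $j\le J$ these conditions give $\|B_j\|\le1.03$ and $\|y_j^*\|\le0.29$. In particular,

$$\|y-y_j^*\|\le2/3\quad\Longrightarrow\quad x_j+B_jy\in X\ \text{ and }\ f(x_j+B_jy)\le L_j.\tag{4.3}$$

At stage $j<J$, let $H=B_j^\top A^\top AB_j$ and $c=Hy_j^*$. Suppose that we have a symmetric matrix $\tilde H$ and a vector $\tilde c$ with

$$\|\tilde H-H\|\le\zeta\rho_j,\qquad\|\tilde c-c\|\le\zeta\rho_j.\tag{4.4}$$

The matrix $\Sigma=I+\tilde H/\rho_j$ is then positive definite. Let $C$ be the upper triangular matrix with positive diagonal such that $C^\top\Sigma C=I$, and let $\bar y=\Sigma^{-1}\tilde c/\rho_j$. Take approximations $\hat C$ and $\hat y$ satisfying

$$\|C^{-1}\hat C-I\|\le\zeta,\qquad\|C^{-1}(\hat y-\bar y)\|\le\zeta,\tag{4.5}$$

and set $B_{j+1}=B_j\hat C$ and $x_{j+1}=x_j+B_j\hat y$.

LEMMA 4.1. *Under* (4.4) *and* (4.5), *if* (4.2) *holds for $j<J$, then it holds for $j+1$.*

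*Proof.* From $\Sigma\succeq(1-\zeta)I+H/\rho_j$ we get $\|C\|\le(1-\zeta)^{-1/2}$ and $C^\top HC\preceq\rho_jI$. Hence $\|\hat C\|\le1+2\zeta$ and $\|AB_{j+1}\|\le(1+\zeta)\sqrt{\rho_j}\le L_{j+1}$.

By (4.4), $\Sigma(y_j^*-\bar y)=y_j^*+e$ with $\|e\|\le2\zeta$. Since $C^{-1}=C^\top\Sigma$,

$$y_{j+1}^*=(C^{-1}\hat C)^{-1}\left[C^\top(y_j^*+e)-C^{-1}(\hat y-\bar y)\right].$$

Its norm is at most $(1-\zeta)^{-3/2}(\|y_j^*\|+3\zeta)\le\|y_j^*\|+4\zeta$. ∎

### 4.2. Implementation.

An entry of $\tilde H$ will be recomputed many times, and the oracle may answer differently each time. We make the results agree by rounding to a randomly shifted grid, a device due to Saks and Zhou [13].

THEOREM 4.2. *Under* (2.1) *and $\sigma\le\varepsilon/2$, there is an $(M,T)$-algorithm that solves $\mathcal L_n$ for all $\sigma$-oracles, stationary or not, with*

$$M=O\big(nh^2\log(n/\varepsilon)\big),\qquad T\le n^{O(h)}.$$

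*Proof.* We may assume $\sigma\ge\varepsilon^2/2$. Indeed, a more accurate oracle is also an $(\varepsilon^2/2)$-oracle, and for that error $h\le2$. Write $\beta=\log(n/\varepsilon)$.

*Reading $H$ and $c$.* At stage $j$, the function $q(y)=f(x_j+B_jy)^2$ equals $\langle y-y_j^*,H(y-y_j^*)\rangle$. Hence

$$H_{ab}=18\left[q\left(\tfrac{e_a+e_b}6\right)-q\left(\tfrac{e_a}6\right)-q\left(\tfrac{e_b}6\right)+q(0)\right],\qquad c_a=\tfrac32\left[q\left(-\tfrac{e_a}6\right)-q\left(\tfrac{e_a}6\right)\right].$$

By (4.3), the oracle can be called at all these points, and $v^2$ approximates $q$ to within $3\sigma L_j$. Put $\omega_j=\rho_j/(200nJ)$. The resulting estimates of $H_{ab}$ and $c_a$ have error at most $216\sigma L_j=\omega_j/D$.

Draw one shift $\xi_j$ uniformly from $\{0,1/D,\dots,(D-1)/D\}$ for the stage, and replace each estimate $s$ by $\omega_j\lfloor s/\omega_j+\xi_j\rfloor$. This defines $\tilde H$ and $\tilde c$. Their entries have error at most $2\omega_j$, and $2n\omega_j=\zeta\rho_j$, so (4.4) holds. The vector $\tilde c$ is computed once and stored.

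Call the stage *good* if no number $H_{ab}/\omega_j+\xi_j$ is within $1/D$ of an integer. In a good stage, every recomputation of $\tilde H_{ab}$ returns $\omega_j\lfloor H_{ab}/\omega_j+\xi_j\rfloor$, whatever the oracle does. In particular, $\tilde H$ is a well-defined symmetric matrix.

We will obtain $\hat C$ from $\tilde H$ by a fixed rule. If the previous stages are good, $H$ therefore depends only on $A$ and on the previous shifts. Each entry excludes at most three values of $\xi_j$. Thus all stages are good with probability at least $1-3Jn^2/D=2/3$. We assume this from now on. On any other run, the algorithm returns the origin if it exceeds its budget or meets an undefined operation.

*Recomputing $B_j$.* The matrix $200nJ\,\Sigma$ and the vector $\tilde c/\omega_j$ have integer entries of $O(\beta)$ bits. Let $\Sigma_b$ be the leading $b\times b$ block of $\Sigma$. Column $b$ of $C$ is

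$$\Sigma_b^{-1}e_b\Big/\sqrt{(\Sigma_b^{-1})_{bb}},$$

padded with zeros. By Cramer's rule, each entry of $C$ or $\bar y$ is determined by at most three integer determinants. Lemma 2.5 computes these with $O(n^5)$ readings of $\tilde H$ and $O(n\beta)$ bits. Since $\|C^{-1}\|^2=\|\Sigma\|\le2+L_j/\sigma$, truncating the entries to $O(\beta)$ binary digits gives (4.5).

We store the points $x_j$ and recompute entries of $B_j$ on request. Both have dyadic entries of $O(J\beta)$ bits. Let $Q_j$ bound the number of calls needed for one entry of $B_j$, with $Q_0=0$. One entry of $\tilde H$ needs two columns of $B_j$ and four further calls. One entry of $B_{j+1}$ needs $n$ entries of $B_j$ and $n$ entries of $\hat C$. Hence

$$Q_{j+1}+1\le O(n^7)(Q_j+1).$$

Computing all the $x_j$, or multiplying a stored vector by $B_J$ or $B_J^\top$, therefore takes $n^{O(J)}$ calls. The recursion has depth $O(J)$, and each level holds $O(nJ\beta)$ bits.

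*The final phase.* Put $L=\Lambda n\varepsilon$, so that $L\ge L_J$ by (4.1). Starting from $y=0$, call the oracle at $x=x_J+B_Jy$. If $v\le\varepsilon/2$, return $x$, which has $f(x)\le v+\sigma\le\varepsilon$. Otherwise take the subgradient step

$$y^+=y-\nu d,\qquad d=B_J^\top g,\qquad\nu=\frac{\varepsilon}{32L^2},$$

and repeat.

Suppose that $\|y-y_J^*\|\le1/3$, as is true initially. Applying (1.2) at $x^*$ gives $\langle d,y-y_J^*\rangle\ge v>\varepsilon/2$. By (4.3), we can also apply it at $x+B_Jy'$ for all $\|y'\|\le1/3$, which gives $\|d\|\le L+3\sigma\le4L$. Hence

$$\|y^+-y_J^*\|^2\le\|y-y_J^*\|^2-\frac{\varepsilon^2}{64L^2}.$$

Since $\|x\|\le2/3$, (1.2) also gives $\|g\|\le1+3\sigma\le2$. Storing $g$ and $y^+$ with $O(\beta)$ bits per entry thus perturbs $y^+$ by at most $\varepsilon^2/(128L^2)$, which preserves half of the decrease. The phase ends after $O(\Lambda^2n^2)$ steps, each costing $n^{O(J)}$ calls. ∎

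Together, the two theorems identify the oracle accuracy at which polynomial complexity becomes possible on $\mathcal L_n$.

COROLLARY 4.3. *Fix $\delta\in(0,1)$. Let $\log(1/\varepsilon_n)/\log n\to\infty$ and $\log(1/\varepsilon_n)=n^{o(1)}$, and let $\sigma_n=\varepsilon_n^{1+c_n}$ with $c_n\ge0$. Then $\mathcal L_n$ can be solved for all large $n$ with $n^{2-\delta}$ bits and $n^{O(1)}$ calls if and only if $\liminf c_n>0$. In that case $O(n\log(1/\varepsilon_n))$ bits suffice.*

*Proof.* Here $2^h=2+1/(c_n+\log n/\log(1/\varepsilon_n))$. If $c_n\to0$ along a subsequence, then $h\to\infty$ along it, and Theorem 3.4 applies. Otherwise $h$ is bounded and eventually $\sigma_n\le\varepsilon_n/2$, so Theorem 4.2 applies. ∎

## 5. Conclusions and directions for future work.

### 5.1. Impact on Lagrangian optimization.

The function $\|Ax-b\|$ is the Lagrangian function obtained by relaxing the equations in

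$$\max\{\,-\langle b,u\rangle\ :\ A^\top u=0,\ \|u\|\le1\,\}.$$

A solver for the relaxed problem with absolute gap $\sigma$ yields a $\sigma$-oracle. Some features of the lower bound are relevant when such a solver is used as a black box.

- The use of conditional subgradients is not essential. The answers (3.3) have $\|g\|\le2$. They therefore define affine minorants on all of $\mathbb R^n$ of the function $f+3\operatorname{dist}(\cdot,X)$, which agrees with $f$ on $X$.
- The algorithm is given both $f^*$ and $\sigma$. Knowledge of the error, which strengthens the convergence results in [6], does not remove the obstruction.
- It is essential that the values be inexact, as they are in the application described in [6, section 5.1]. The first phase of Theorem 4.2 uses only values. With exact values, one stage with a sufficiently small nominal $\sigma$ solves the problem.

The convergence statements of [6] are unaffected: an oracle about as accurate as the target is enough to reach it. Under a storage restriction, however, additional accuracy can greatly reduce the number of calls. If $d$ binary digits are wanted and the oracle supplies $s$ more, then $h=\log_2(2+d/(s+\log_2n))$. In the regime of Corollary 4.3, polynomial complexity on $\mathcal L_n$ requires $s$ to be a fixed fraction of $d$, and any fixed fraction suffices.

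These conclusions are asymptotic. We have not optimized the constants, and (3.4) says nothing at the accuracies used in practice.

### 5.2. Conclusions.

For oracles with inexact values and subgradients, and under (2.1), we have obtained:

- a lower bound for convex minimization with $n^{2-\delta}$ bits that is superpolynomial whenever $h\to\infty$, and that holds for randomized algorithms and stationary oracles;
- an algorithm for residual norms of consistent linear systems which, for $\sigma\le\varepsilon/2$, matches the order in $h$ of the exponent;
- for that class, and in the regime of Corollary 4.3, a necessary and sufficient condition on the oracle accuracy for polynomial complexity.

Several questions remain. We have proved the upper bound only for $\mathcal L_n$, and general convex functions might be harder. The exponent in Theorem 3.4 is proportional to $\delta$, while the algorithm of Theorem 4.2 makes no use of additional storage; it would be interesting to know whether $n^{O(1+\delta h)}$ calls suffice with $n^{2-\delta}$ bits. Finally, the question of [18] concerns exact oracles, and our results do not settle it. By Theorem 4.2, a negative answer in that setting would require functions outside $\mathcal L_n$.
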